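\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\CR}{{\tt CR}}
\newcommand{\acr}{{\tt ACR}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sQ}{\mathsf{Q}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}

\title[Packing prophet inequalities for regular rewards]{Packing Prophet Inequalities for Regular Rewards:\\ A Transition at $\sqrt{k}$ Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A decision-maker sees independent rewards one at a time and accepts or rejects each, subject to $m$ packing constraints with known coefficients in $[0,1]$ and budgets at least $k$. For general distributions, a fraction of order $1/\sqrt k$ of the prophet's reward can be lost even when $m=1$. We determine the worst-case loss, up to constant factors and for all $m$ and $k$, when the distributions are known, have finite means, and are regular in the sense of Myerson. They need not be identical, and their number is arbitrary. The loss has order $\frac mk\log\frac{ek}{m^2}$ for $m\le\sqrt k$, and order $\min\{1,\sqrt{\log(em^2/k)/k}\}$ for $m>\sqrt k$. For a known arrival order it equals $(\frac12+o(1))\frac mk\log\frac{k}{m^2}$ as $k/m^2\to\infty$. In particular, the tight $k$-unit prophet inequality for regular distributions is $1-(1+o(1))\frac{\log k}{2k}$.

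We also answer, in its worst-case form, a question of Kong and Murthy on large markets with several budgets. Suppose that i.i.d.\ requests have finitely many consumption types, with asymptotically proportional reward tails of extreme value index $\gamma\in(0,1)$. The worst asymptotic loss then obeys the same law, with the constant $\frac12$ replaced by $\frac{\gamma(1-\gamma)}2$.
\end{abstract}

\maketitle

\section{Introduction}

A prophet inequality compares the expected reward of an online policy with that of a prophet who knows every reward in advance. When the rewards are buyers' values, it measures the welfare that a seller gives up by posting prices to one buyer at a time. Large supply makes this loss small. The basic question is how fast it vanishes, and how the answer changes when each buyer needs several resources.

We study this question under packing constraints. There are $n$ requests and $m$ resources. Request $i$ has a known consumption vector $a_i\in[0,1]^m$ and a nonnegative reward $X_i$, revealed on arrival. The rewards are independent with known distributions. Every resource has a budget of at least $k$, and each request must be accepted or rejected at once. The $k$-unit problem is the case $m=1$, $a_i=1$. Unless stated otherwise, the arrival order is arbitrary but known.

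\subsection{Known worst-case approximation guarantees}
For general distributions the $k$-unit ratio is $1-\Theta(1/\sqrt k)$. The impossibility result is due to Hajiaghayi, Kleinberg and Sandholm \cite{HKS}, and the matching policy to Alaei \cite{Alaei}. With $m$ resources, independent rounding of a fractional solution loses $O(\sqrt{\log(mk)/k})$. In the related random-order model the optimal loss for large budgets has order $\sqrt{\log m/k}$ \cite{AWY,KRTV}.

Smaller losses are known for well-behaved instances. Logarithmic or polylogarithmic regret has been proved for online knapsack \cite{Lueker}, network pricing \cite{Jasin} and online linear programming \cite{LiYe,Bray,ChenWang}, recently also with nonstationary arrivals \cite{Xu}. In those results the budgets grow in proportion to $n$, and the constants depend on density bounds, curvature or other features of the instance. With random consumption, polynomial regret can return \cite{Zhang}.

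The closest work is that of Kong and Murthy \cite{KM}, which extends the single-unit analysis of Kennedy and Kertz \cite{KK}. They fix a distribution of extreme value index $\gamma\in(0,1)$ and let the number of i.i.d.\ rewards tend to infinity. The limiting $k$-unit ratio is
\begin{equation}\label{eq:KM}
1-\frac{\gamma(1-\gamma)}2\,\frac{\log k}k+O\Big(\frac1k\Big).
\end{equation}
They ask whether a tail index still controls performance under several constraints with random coefficients. Their formula also raises a broader question. It assumes identical distributions, an infinite market and an extreme value condition. Which of these is responsible for the rate $\log k/k$?

\subsection{Results for regular rewards}
\subsubsection{The $k$-unit problem}
None of the three is needed. Myerson regularity \cite{Myerson}, the standard assumption of auction theory, is enough. Over all $n$ and all independent regular distributions with finite means, the worst $k$-unit ratio is
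\[
1-(1+o(1))\frac{\log k}{2k}
\]
(Corollary \ref{cor:unit}). Thus a loss of order $1/\sqrt k$ requires irregular distributions.

\subsubsection{The dependence on the number of resources}
For integers $m,k\ge1$ define
\[
\Delta(m,k):=\begin{cases}
\dfrac mk\log\dfrac{ek}{m^2},& m\le\sqrt k,\\[3mm]
\min\Big\{1,\sqrt{\dfrac1k\log\dfrac{em^2}{k}}\Big\},& m>\sqrt k.
\end{cases}
\]
Theorem \ref{thm:main} shows that the worst loss for independent regular rewards with finite means lies between two absolute constant multiples of $\Delta(m,k)$. As $k/m^2\to\infty$, it is asymptotic to $\frac12\Delta(m,k)$. No nondegeneracy or conditioning assumption is placed on the constraints. So regularity improves on the classical rate when $m=o(\sqrt k)$, and the order $\sqrt{\log m/k}$ returns for $k^{1/2+\varepsilon}\le m\le e^k$. The bound $O(\Delta(m,k))$ also holds when the order is unknown and is chosen adaptively from the past (Proposition \ref{prop:order}).

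\subsection{Results for large markets with random consumption}
Consider i.i.d.\ requests with finitely many possible consumption vectors, whose reward tails are asymptotically proportional and have index $\gamma\in(0,1)$. Theorem \ref{thm:evt} shows that the ratio converges as $n\to\infty$ and that the worst limiting loss has order $\Delta(m,k)$. As $k/m^2\to\infty$, the worst limiting ratio is
\[
1-\Big(\frac{\gamma(1-\gamma)}2+o(1)\Big)\frac mk\log\frac k{m^2}.
\]
The index $\gamma$ therefore remains the only feature of the reward distribution that affects the worst case. Taking $m=1$ gives the leading term of \eqref{eq:KM}.

\subsection{The methods and their origins}
For a regular reward, a small change in the probability of acceptance has a quadratic cost, bounded in terms of the current price. We must therefore round a fractional solution online, using little quadratic bias and ending with small error in every row. Our rounding uses linear feedback, as in the pricing policies of \cite{AtarReiman,Jasin} and the self-balancing walk of \cite{ALS}. We bound its cost by a log-determinant, as is usual in online regression \cite{AW}. Rows that stray are controlled more and more tightly, an idea from Bansal's discrepancy algorithm \cite{Bansal}. A Doob transform then makes failure rare at little extra cost.

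The impossibility results use martingale prices, in the spirit of information relaxation \cite{BSS}. One construction indexes constraints by sign patterns, as in \cite{AWY}. A transition of the same shape as $\Delta$ is known for online regression on $\ell^1$-balls \cite{GY}, although we use no result from that setting.

\subsubsection*{Paper organization}
Section \ref{sec:prelim} introduces the distribution classes. Sections \ref{sec:finite} and \ref{sec:large} state the results, and Section \ref{sec:key} proves the three main estimates. Section \ref{sec:end} concludes. The appendices derive the theorems from these estimates.

\section{Preliminaries on Regularity and Extreme Values}\label{sec:prelim}

Logarithms are natural, $\one$ is the all-ones vector, and $C$ denotes an absolute constant that may change from line to line. For a distribution $F$ on $[0,\infty)$ and $q\in(0,1)$, write
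\[
x(q):=F^{\leftarrow}(1-q),\qquad R(q):=\int_0^q x(t)\,dt,\qquad \omega(q):=\frac q{1-q}.
\]
We represent the reward as $x(U)$ with $U$ uniform on $(0,1)$. By randomizing at atoms, a policy may be assumed to observe $U$. Among rules that accept with probability $q$, the rule $U\le q$ earns the most, namely $R(q)$.

\begin{definition}
For $\gamma\in(0,1]$, the class $\cR_\gamma$ consists of the distributions with finite mean for which $x(q)\omega(q)^\gamma$ is nondecreasing on $(0,1)$.
\end{definition}

Clearly $\cR_\gamma\subseteq\cR_1$. A distribution is \emph{regular} if $qx(q)$ is concave. A nonnegative concave function on $(0,1)$, divided by $1-q$, is nondecreasing. Hence $\cR_1$ contains every regular distribution with finite mean. The monotonicity condition for $\gamma=1$ is the quasi-regularity of Feng and Jin \cite{FJ}. The capped Pareto law $x(q)=\min\{L,cq^{-\gamma}\}$ is regular and belongs to $\cR_\gamma$, where $L=\infty$ is allowed if $\gamma<1$.

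For $F\in\cR_\gamma$ and $q<q'$ we have
\begin{equation}\label{eq:odds}
x(q')\le x(q)\le x(q')\big(\omega(q')/\omega(q)\big)^\gamma,
\end{equation}
so $x$ is continuous. Let $v=q(1-q)$ and $|y|<1$. The ratio $\omega(q+vy)/\omega(q)=(1+(1-q)y)/(1-qy)$ lies between $1-|y|$ and $(1-|y|)^{-1}$. Bernoulli's inequality then gives
\begin{equation}\label{eq:local}
|x(q+vy)-x(q)|\le\gamma\,x(q)\,\frac{|y|}{1-|y|}.
\end{equation}

For $\gamma>0$, a distribution satisfies the extreme value condition with index $\gamma$, written $F\in\mathcal D_\gamma$, exactly when $1-F$ is regularly varying with index $-1/\gamma$ \cite[Theorem 1.2.1]{dHF}.

\section{The Optimal Competitive Ratio for Regular Rewards}\label{sec:finite}

Let $A\in[0,1]^{m\times n}$ have columns $a_i$, and let $b\ge k\one$. The prophet earns
\[
\mu:=\E\max\Big\{\sum_iX_i\zeta_i:\ \zeta\in\{0,1\}^n,\ A\zeta\le b\Big\}.
\]
Let $V$ be the best expected reward of an online policy that always respects the budgets. Define $\CR_\gamma(m,k)$ as the infimum of $V/\mu$ over all $n,A,b$ and all independent rewards with distributions in $\cR_\gamma$ and $\mu>0$.

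\begin{theorem}\label{thm:main}
Fix $\gamma\in(0,1]$. There is $c_\gamma>0$ such that, for all $m,k\ge1$,
\[
c_\gamma\,\Delta(m,k)\ \le\ 1-\CR_\gamma(m,k)\ \le\ C\,\Delta(m,k).
\]
Moreover, as $k/m^2\to\infty$,
\[
\CR_\gamma(m,k)=1-\Big(\frac\gamma2+o(1)\Big)\frac mk\log\frac k{m^2}.
\]
The lower bounds on the loss already hold for i.i.d.\ capped Pareto rewards. Consequently both statements hold, with $\gamma=1$, for the class of regular distributions with finite mean.
\end{theorem}

\begin{corollary}\label{cor:unit}
For the $k$-unit problem with independent regular rewards of finite mean, the infimum of $V/\mu$ is $1-(1+o(1))\frac{\log k}{2k}$ as $k\to\infty$. The same formula holds for i.i.d.\ regular rewards of finite mean.
\end{corollary}

Knowledge of the order affects at most the constant factor.

\begin{proposition}\label{prop:order}
Let the rewards be independent with distributions in $\cR_1$. Suppose that the policy knows $A$, $b$ and the distributions, but an adversary chooses which request comes next. The adversary sees the past and does not see unrevealed rewards. Then some policy earns at least $(1-C\Delta(m,k))\mu$.
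\end{proposition}

\section{The Asymptotic Competitive Ratio with Several Budgets}\label{sec:large}

A \emph{large-market instance} has finitely many types $g=1,\dots,d$, with nonzero consumption vectors $a_g\in[0,1]^m$, and budgets $b\ge k\one$. The requests are $n$ i.i.d.\ copies of a pair $(T,X)$ of type and reward, both revealed on arrival. We assume that $X$ has distribution $F\in\mathcal D_\gamma$ and that the limits
\[
\nu_g:=\lim_{x\to\infty}P(T=g\mid X>x)
\]
exist. This includes rewards independent of the types, and such rewards multiplied by type-dependent scales. Write $V_n$ and $\mu_n$ for the online and prophet values.

\begin{theorem}\label{thm:evt}
Let $F\in\mathcal D_\gamma$ with $\gamma\in(0,1)$. For each large-market instance, $\lim_nV_n/\mu_n$ exists and depends on the law of $(T,X)$ only through $\gamma$ and $\nu$. Let $\acr_{m,k}(F)$ be the infimum of this limit over instances with reward distribution $F$. There is $c'_\gamma>0$ such that, for all $m,k\ge1$,
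\[
c'_\gamma\,\Delta(m,k)\le1-\acr_{m,k}(F)\le C\,\Delta(m,k).
\]
As $k/m^2\to\infty$,
\[
\acr_{m,k}(F)=1-\Big(\frac{\gamma(1-\gamma)}2+o(1)\Big)\frac mk\log\frac k{m^2}.
\]
\end{theorem}

\begin{corollary}\label{cor:eighth}
For each $\varepsilon>0$ there is $k_\varepsilon$ such that, whenever $k\ge k_\varepsilon m^2$, $\gamma\in(0,1)$ and $F\in\mathcal D_\gamma$,
\[
\acr_{m,k}(F)\ge1-(1+\varepsilon)\frac{m}{8k}\log\frac k{m^2}.
\]
The constant $1/8$ cannot be lowered.
\end{corollary}

\section{Key Ingredients in the Proofs of the Main Results}\label{sec:key}

Throughout, put
\[
\sigma:=\min\{m,\sqrt k\},\qquad r:=m/\sigma,\qquad S:=\sigma\sqrt{\log(er)}.
\]
Then $S\ge\sigma\ge1$ and $\min\{1,S/k\}\le\Delta(m,k)$. Considering $m\le\sqrt k$ and $m>\sqrt k$ separately also gives
\begin{equation}\label{eq:absorb}
\log k\le m\log(1+k/m^2)+2\sigma\le Ck\Delta(m,k).
\end{equation}

\subsection{Online rounding with small bias}

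\begin{proposition}\label{prop:round}
Let $\delta\in(0,\frac14]$ and $S\le k$. Let $A\in[0,1]^{m\times n}$ and $q\in[0,1]^n$ satisfy $Aq\le k\one$, and set $v_i=q_i(1-q_i)$. There is a law $\sP$ on $\zeta\in\{0,1\}^n$ with
\[
\sP(\zeta_i=1\mid\zeta_1,\dots,\zeta_{i-1})=q_i-v_iu_i,\qquad |u_i|\le\delta,
\]
where $u_i$ is a function of $\zeta_1,\dots,\zeta_{i-1}$, such that
\begin{align}
\sP\big(\|A(\zeta-q)\|_\infty>400S/\delta^2\big)&\le\delta,\label{eq:round-a}\\
\E_\sP\sum_iv_iu_i^2&\le(1+\delta)^2\big[m\log(1+k/m^2)+2\sigma\big].\label{eq:round-b}
\end{align}
\end{proposition}

\begin{proof}
\emph{Step 1: the process.} Put $B=400/\delta^4$ and $M_i=\sum_{l>i}v_la_la_l^\top$. The diagonal entries of $M_i$ are at most $k$. Each row of $A$ has a \emph{level}, initially $0$. Level $\ell$ has parameters
\[
\kappa_0=Bm^2,\quad s_0=8S;\qquad \kappa_\ell=B\sigma^24^{-\ell},\quad s_\ell=8\sqrt{\kappa_\ell}\quad(\ell\ge1).
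\]
Let $\Lambda_i$ be the diagonal matrix whose $j$th entry is $\kappa_\ell$ if row $j$ has level $\ell$ just before step $i$. Set $\Lambda_0=\Lambda_1$ and $G_i=M_i+\Lambda_i$.

Start with $W_0=Z_0=0\in\mathbb R^m$. The process \emph{halts} at the first step $i$ with $\|W_{i-1}\|_1>\delta$ or $\tr\Lambda_i^{-1}>\delta/m$. From that step on we use $u_i=0$ and freeze $W$, $Z$ and the levels. At an earlier step, set $u_i=a_i^\top W_{i-1}$, draw $\zeta_i$, and put
\[
\xi_i=\zeta_i-q_i+v_iu_i,\qquad W_i=W_{i-1}+G_i^{-1}a_i\xi_i,\qquad Z_i=Z_{i-1}+\Lambda_iG_i^{-1}a_i\xi_i.
\]
Then promote, by one level, every row $j$ whose coordinate of $Z$ has moved by more than $s_\ell$ since the row entered its current level $\ell$.

Both $W$ and $Z$ are martingales, and $|u_i|\le\delta$. Since $M_{i-1}=M_i+v_ia_ia_i^\top$, induction shows that, before halting,
\[
\sum_{l\le i}a_l(\zeta_l-q_l)=M_iW_i+Z_i.
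\]
In particular $A(\zeta-q)=Z_n$ if the process never halts.

\smallskip\emph{Step 2: variances and jumps.} Consider a step before halting. We have $|\xi_i|\le1$, and the conditional variance of $\xi_i$ is $v_i(1-(1-q_i)u_i)(1+q_iu_i)\le(1+\delta)v_i$. Also $a_i^\top G_i^{-1}a_i\le\tr\Lambda_i^{-1}\le\delta/m$, so $\lambda_i:=v_ia_i^\top G_i^{-1}a_i\le\delta$. Promotions decrease $\Lambda$, and therefore $G_{i-1}\succeq G_i+v_ia_ia_i^\top$. The rank-one formulas for inverses and determinants give
\begin{align}
\operatorname{Cov}(W_i-W_{i-1}\mid\text{past})&\preceq(1+\delta)^2(G_i^{-1}-G_{i-1}^{-1}),\label{eq:cov}\\
\log\det G_{i-1}-\log\det G_i&\ge\log(1+\lambda_i)\ge\lambda_i/(1+\delta).\label{eq:det}
\end{align}

Sum the $(j,j)$ entry of \eqref{eq:cov} over the stay of row $j$ at level $\ell$. During this stay $(G_i^{-1})_{jj}\le1/\kappa_\ell$. So the predictable quadratic variation of the $j$th coordinate over the stay is at most $2/\kappa_\ell$ for $W$, and at most $2\kappa_\ell$ for $Z$. At level $0$ we can also use $(G_0^{-1})_{jj}\ge1/(G_0)_{jj}\ge1/(\kappa_0+k)$. This bounds the variation for $Z$ at level $0$ by $2k$.

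By Cauchy--Schwarz, a jump of the $j$th coordinate of $Z$ at level $\ell$ is at most $\sqrt{\kappa_\ell}$. It is also at most $1+\sqrt{k/m}$, because $\Lambda_iG_i^{-1}=I-M_iG_i^{-1}$ and $M_iG_i^{-1}M_i\preceq M_i$. Hence a jump at level $0$ is at most $2\sqrt B\sigma$. Adding the displacements at all levels,
\begin{equation}\label{eq:Z}
\|Z_n\|_\infty\le8S+2\sqrt B\sigma+\sum_{\ell\ge1}9\sqrt{\kappa_\ell}\le19\sqrt B\,S\le400S/\delta^2.
\end{equation}

\smallskip\emph{Step 3: high levels are rare.} We claim that a given row reaches level $\ell\ge1$ with probability at most
\[
\pi_\ell:=r^{-3}\,32^{1-\ell}.
\]
For $\ell=1$ this is trivial if $m\le\sqrt k$, since then $r=1$. Otherwise we use Freedman's inequality \cite{Freedman}. It states that a martingale started at $0$, with jumps at most $J$ and predictable variation at most $w$, reaches absolute value $y$ with probability at most $2\exp(-y^2/(2w+2Jy/3))$. Take $w=2k$, $y=8S$ and $J=1+\sqrt{k/m}$. We have $JS\le2k$, since $S\le k$ and $\log(er)\le m$. The probability is therefore at most $2(er)^{-4}\le r^{-3}$. Once a row enters a level $\ell\ge1$, Kolmogorov's maximal inequality bounds its conditional probability of promotion by $2\kappa_\ell/s_\ell^2=1/32$. This proves the claim.

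It follows that
\[
\E\max_i\tr\Lambda_i^{-1}\le\frac m{\kappa_0}+m\sum_{\ell\ge1}\frac{\pi_\ell}{\kappa_\ell}\le\frac6{Bm}.
\]
Doob's $L^2$ inequality, applied to each stay, gives
\[
\E\max_i\|W_i\|_1\le\frac{3m}{\sqrt{\kappa_0}}+3m\sum_{\ell\ge1}\frac{\pi_\ell}{\sqrt{\kappa_\ell}}\le\frac{10}{\sqrt B}.
\]
The probability of halting is thus at most $6/(B\delta)+10/(\sqrt B\delta)\le\delta$. With \eqref{eq:Z}, this proves \eqref{eq:round-a}.

\smallskip\emph{Step 4: total bias.} We always have $u_i^2\le(a_i^\top W_{i-1})^2$. Orthogonality of martingale increments and $M_l\preceq G_l$ give
\[
\E\sum_iv_iu_i^2\le\sum_l\E\big[(W_l-W_{l-1})^\top M_l(W_l-W_{l-1})\big]\le(1+\delta)\,\E\sum_{l\text{ before halting}}\lambda_l.
\]
Let $\ell_j$ be the final level of row $j$. Use \eqref{eq:det}, the bound $G_i\succeq\Lambda_i$, and Hadamard's inequality $\det G_0\le(\kappa_0+k)^m$. The right side is then at most
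\[
(1+\delta)^2\Big[m\log(1+k/\kappa_0)+\E\sum_j\log(\kappa_0/\kappa_{\ell_j})\Big].
\]
The last expectation is at most $m\big(2\pi_1\log r+\log4\sum_{\ell\ge1}\pi_\ell\big)\le\sigma r^{-2}(2\log r+\frac32)\le2\sigma$. This proves \eqref{eq:round-b}.
\end{proof}

\subsection{The value of a threshold policy}

Dividing row $j$ by $b_j/k$, we may assume that $b=k\one$. Define the fluid value
\[
\Phi(t):=\max\Big\{\sum_iR_i(q_i):\ q\in[0,1]^n,\ Aq\le t\one\Big\}.
\]
The prophet's acceptance probabilities are feasible for $t=k$, so $\mu\le\Phi(k)$.

\begin{proposition}\label{prop:policy}
Let the rewards be independent with distributions in $\cR_\gamma$, and let $\mu>0$. Put $\rho=1-\gamma$ if every $x_i(q)$ has the form $c_iq^{-\gamma}$, and $\rho=1$ otherwise. Let $\delta\in(0,\frac14]$ and $D=400S/\delta^2$. If $k\ge2(D+1)$, then
\[
1-\frac V{\Phi(k)}\le\frac{\big(\rho\gamma/2+C\sqrt\delta\big)\,m\log(1+k/m^2)+CS/\delta^2}{k-D-1}.
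\]
\end{proposition}

\begin{proof}
\emph{Step 1: prices.} Let $q$ attain $\Phi(k')$ for $k'=k-D-1$. Let $p\ge0$ be an optimal dual vector and put $\theta_i=p^\top a_i\le\|p\|_1$. Then $q_i$ maximizes $R_i(t)-\theta_it$ on $[0,1]$. In particular $x_i(q_i)=\theta_i$ if $0<q_i<1$. Comparison with $t=0$ gives $\theta_iq_i\le R_i(q_i)$. In the Pareto case, optimality gives $\theta_iq_i\le c_iq_i^{1-\gamma}=(1-\gamma)R_i(q_i)$. By complementary slackness and weak duality,
\begin{equation}\label{eq:dual}
k'\|p\|_1=\sum_i\theta_iq_i\le\rho\,\Phi(k'),\qquad \Phi(k)\le\Phi(k')+(k-k')\|p\|_1.
\end{equation}
We write
\begin{equation}\label{eq:breg}
R_i(t)=R_i(q_i)+\theta_i(t-q_i)-f_i(t),\qquad f_i(t):=\int_{q_i}^t(\theta_i-x_i(y))\,dy.
\end{equation}

\smallskip\emph{Step 2: the policy.} Take $\sP$ from Proposition \ref{prop:round}, and let $\cE=\{\|A(\zeta-q)\|_\infty\le D\}$. Put $h_n=1$ on $\cE$ and $h_n=1/k$ off $\cE$. Let $h_i=\E_\sP[h_n\mid\zeta_1,\dots,\zeta_i]$ and $\sQ=(h_n/h_0)\sP$. Then
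\[
h_i\in[1/k,1],\qquad h_0\ge1-\delta,\qquad \sQ(\cE^c)\le1/(3k).
\]
Write $\tilde q_i=q_i-v_iu_i$ and $q_i'=\sQ(\zeta_i=1\mid\zeta_1,\dots,\zeta_{i-1})$. The policy sets $\zeta_i=1$ exactly when $U_i\le q_i'$, so that $\zeta$ has law $\sQ$. Call $i$ \emph{blocked} if some coordinate of $\sum_{l<i}a_l\zeta_l$ exceeds $k-1$. The policy accepts $i$ if $\zeta_i=1$ and $i$ is not blocked. It always respects the budgets.

Blocking is determined before $X_i$ is seen, and it forces $\cE^c$. When $i$ is blocked, $h$ is thus already constant, so $q'_i=\tilde q_i\le2q_i$ and $R_i(q_i')\le2R_i(q_i)$. Blocking therefore costs at most $\Phi(k')/k$ in total. Next, $A(\zeta-q)\ge-k\one$ always holds, so
\[
\E_\sQ\sum_i\theta_i(q_i'-q_i)=\E_\sQ\,p^\top A(\zeta-q)\ge-(D+1)\|p\|_1.
\]
Combining these facts with \eqref{eq:dual} and \eqref{eq:breg},
\begin{equation}\label{eq:gap}
\Phi(k)-V\le\frac{\Phi(k')}k+2(D+1)\|p\|_1+\frac1{h_0}\,\E_\sP\sum_ih_{i-1}f_i(q_i').
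\end{equation}

\smallskip\emph{Step 3: the cost of one decision.} Let $I_i=\E_\sP[\log(h_{i-1}/h_i)\mid\zeta_1,\dots,\zeta_{i-1}]\ge0$. We claim that
\begin{equation}\label{eq:step}
h_{i-1}f_i(q_i')\le\theta_i\Big[\Big(\frac\gamma{2(1-\delta)}+\sqrt\delta\Big)v_iu_i^2+\frac{13}{\sqrt\delta}I_i\Big].
\end{equation}
If $q_i\in\{0,1\}$, then $q_i'=q_i$ and there is nothing to prove. Otherwise condition on the past, drop the index $i$, and write $h=h_{i-1}$.

Let $Y=h_i/h-1$. It equals $y_1:=q'/\tilde q-1$ if $\zeta_i=1$, and $(1-q')/(1-\tilde q)-1$ otherwise. It has mean zero under $\sP$. Hence $I=\E_\sP\varphi(Y)$, where
\[
\varphi(y):=y-\log(1+y)\ge\tfrac14\min\{y^2,|y|\}.
\]
Since $h\le1$ and $h|Y|\le1$, we have $hY^2\le\min\{Y^2,|Y|\}$. Thus
\begin{equation}\label{eq:chi}
h\,\frac{(q'-\tilde q)^2}{\tilde q(1-\tilde q)}=h\,\E_\sP Y^2\le4I.
\end{equation}
Put $\tilde\theta=x(\tilde q)$, and split
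\[
f(q')=f(\tilde q)+(\theta-\tilde\theta)(q'-\tilde q)+\int_{\tilde q}^{q'}(\tilde\theta-x(t))\,dt.
\]
By \eqref{eq:local}, the first term is at most $\gamma\theta vu^2/(2(1-\delta))$. Also $|\theta-\tilde\theta|\le2\theta|u|$, so the second term is at most
\[
\theta\Big(\sqrt\delta\,vu^2+\frac{(q'-\tilde q)^2}{\sqrt\delta\,v}\Big).
\]
Since $\tilde q(1-\tilde q)\le\frac54v$, inequality \eqref{eq:chi} gives $h(q'-\tilde q)^2/v\le5I$.

Because $x\omega$ is nondecreasing, the third term is at most
\[
\tilde\theta\int_{\tilde q}^{q'}\Big(1-\frac{\omega(\tilde q)}{\omega(t)}\Big)dt=\tilde\theta\,\frac{\tilde q\,\varphi(y_1)}{1-\tilde q},
\]
whichever of $q'$ and $\tilde q$ is larger. If $y_1\ge-\frac12$, then $\varphi(y_1)\le y_1^2$, and \eqref{eq:chi} bounds $h$ times this expression by $4\tilde\theta I$. If $y_1<-\frac12$, then $q'<\frac12$. As $h(1-q')/(1-\tilde q)$ is a value of $h_i$, it is at most $1$, so $h\le2(1-\tilde q)$. In this case $h$ times the expression is at most $2\tilde\theta\tilde q\varphi(y_1)\le2\tilde\theta I$. Since $\tilde\theta\le2\theta$, adding the three bounds proves \eqref{eq:step}.

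\smallskip\emph{Step 4: summation.} We have $\E_\sP\sum_iI_i=\E_\sP\log(h_0/h_n)\le\delta\log k$. By \eqref{eq:step}, \eqref{eq:round-b} and \eqref{eq:absorb}, the last term of \eqref{eq:gap} is at most
\[
\|p\|_1\big(\gamma/2+C\sqrt\delta\big)\big[m\log(1+k/m^2)+2\sigma\big].
\]
Now divide \eqref{eq:gap} by $\Phi(k)$ and use $\|p\|_1\le\rho\Phi(k)/k'$.
\end{proof}

\subsection{The prophet's advantage over every policy}

The hard instances are easiest to analyze in continuous time. Fix finitely many types with nonzero consumption vectors, budgets $b\ge\one$, and weights $\nu_g\ge0$ that are not all zero. Fix also $\gamma\in(0,1]$ and a cap $L\in(1,\infty]$, finite if $\gamma=1$. Put $\alpha=1/\gamma$.

In the \emph{Poisson market}, the requests form a Poisson process on the time interval $[0,1]$. Requests of type $g$ with reward above $y$ arrive at rate $\nu_gy^{-\alpha}$ for $0<y<L$, and no reward exceeds $L$. Denote its online and prophet values by $V^*$ and $\mu^*$.

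The associated \emph{cyclic instance} has $n$ rounds. Each round presents one request of each type, in a fixed order. The rewards are independent, with quantile functions $\min\{L,(\nu_g/(nq))^\gamma\}$. This is an instance of the problem in Section \ref{sec:finite}.

\begin{lemma}\label{lem:limit}
As $n\to\infty$, the online and prophet values of the cyclic instance converge to $V^*$ and $\mu^*$. For a large-market instance with $\gamma\in(0,1)$, the values $V_n$ and $\mu_n$, divided by $F^\leftarrow(1-1/n)$, converge to $V^*$ and $\mu^*$ with $L=\infty$.
\end{lemma}

The proof is in Appendix \ref{app:limit}. For $\eta\in(0,\frac1{16})$, define
\[
\psi(y)=\int_y^Lx^{-\alpha}dx,\qquad \bar x=1+\psi(1),\qquad c(\eta)=(1-\eta)(1+5\eta)^{-\alpha}-\tfrac12(1-4\eta)^{-\alpha-1}.
\]
Note that $c(\eta)\to\frac12$ as $\eta\to0$. Also $\bar x\le L$, and $\bar x=1/(1-\gamma)$ if $L=\infty$.

\begin{proposition}\label{prop:hard}
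Let $c(\eta)>0$ and $L\ge1+6\eta$. Consider a Poisson market with $d$ types, each of integer weight $K$. Let $H$ be a symmetric $d\times d$ matrix with $H^2=sI$, entries in $[-4,4]$, and at most $s$ nonzero entries per row. Suppose that every feasible vector $N$ of acceptance counts satisfies
\begin{equation}\label{eq:cone}
\one^\top y+\frac\eta s\|Hy\|_1\le0,\qquad y=N-K\one.
\end{equation}
Then
\[
1-\frac{V^*}{\mu^*}\ge\frac1{K\bar x}\Big[\gamma\,c(\eta)\log\frac{\eta^3K}{8s}-2\Big].
\]
\end{proposition}

In the proposition, and in its applications below, the budgets are those used exactly by the count vector $K\one$; in particular, that vector is feasible.

\begin{proof}
Put $t_0=8s/(\eta^3K)$. We may assume that the bracket is positive. Then $t_0<1$ and $K\ge2$.

\smallskip\emph{Step 1: the prophet.} By \eqref{eq:cone}, at most $dK$ requests can be accepted. Since $X\le1+(X-1)^+$, it follows that $\mu^*\le dK\bar x$.

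The prophet can take the best $K$ requests of each type. The rewards of one type are the values of $x(t)=\min\{L,(K/t)^\gamma\}$ at the points of a unit Poisson process on $(0,\infty)$. If $\Gamma$ is its $K$th point, the best $K$ rewards have expected sum $\E\int_0^\Gamma x(t)\,dt$. We have $\int_0^Kx(t)\,dt=K\bar x$, $\E\Gamma=K$ and $\E\Gamma^{-1}=1/(K-1)$. As $\gamma\le1$, the shortfall from $K\bar x$ is
\[
\E\int_K^\Gamma(1-x(t))\,dt\le\E\int_K^\Gamma\Big(1-\frac Kt\Big)dt=K\,\E\log\frac K\Gamma\le\frac K{K-1}\le2.
\]
Thus
\begin{equation}\label{eq:prophet}
dK\bar x-2d\le\mu^*\le dK\bar x.
\end{equation}

\smallskip\emph{Step 2: martingale prices.} Let $Z_g(t)$ be the number of type-$g$ rewards above $1$ up to time $t$, minus $Kt$. Put $\beta(t)=\gamma/(K(1-t))$ for $t\le1-t_0$, and $\beta(t)=0$ afterwards. Then $\beta\le\eta/8$. Define
\[
w_j(t)=\frac1s\int_0^{t\wedge\tau_j}\beta(t')\sum_gH_{jg}\,dZ_g(t'),\qquad u(t)=Hw(t),
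\]
where $\tau_j$ is the first time that $|w_j|\ge\eta/(2s)$. The jumps of $w_j$ are at most $\eta/(2s)$. Hence $\|w\|_\infty\le\eta/s$ and $\|u\|_\infty\le4\eta$. Moreover,
\[
\E w_j(t)^2\le\frac Ks\int_0^t\beta^2\le\frac{\eta^3}{8s^2}.
\]
So $P(\tau_j\le1)\le\eta$. Since $\|u\|_2^2=s\|w\|_2^2$, we also get
\begin{equation}\label{eq:second}
K\int_0^1\E\|u(t)\|_2^2\,dt\le dK^2\int_0^1(1-t)\beta(t)^2dt=d\gamma^2\log(1/t_0).
\end{equation}
A type-$g$ reward above $1$ at time $t$ increases $u_g$ by the predictable amount
\[
J_g(t)=\frac{\beta(t)}s\sum_{j:\,\tau_j\ge t}H_{gj}^2\in[0,\beta(t)].
\]
The sum of these amounts over $g$ is $\beta(t)\,\#\{j:\tau_j\ge t\}$. Therefore
\begin{equation}\label{eq:first}
K\int_0^1\E\sum_gJ_g(t)\,dt\ge(1-\eta)\,d\gamma\log(1/t_0).
\end{equation}

\smallskip\emph{Step 3: online policies.} Fix a policy, with final counts $N$. By \eqref{eq:cone},
\[
(\one+u(1))^\top(N-K\one)\le0.
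\]
Take expectations, and apply optional stopping to the bounded martingale $u$ at the acceptance times. This gives $\E\sum(1+u_g(t))\le dK$, where the sum runs over accepted requests, with their types $g$ and times $t$. Consequently the policy earns at most
\[
dK+\E\sum_{\text{all requests}}\big(X-1-u_g(t-)-J_g(t)\mathbf 1_{\{X>1\}}\big)^+.
\]
The term $J_g(t)$ never increases a summand, and it lowers the summand by exactly $J_g(t)$ when $X>1+5\eta$. By the compensation formula for Poisson processes,
\[
V^*\le dK+K\int_0^1\E\sum_g\big[\psi(1+u_g(t))-(1+5\eta)^{-\alpha}J_g(t)\big]dt.
\]
Taylor's theorem gives $\psi(1+u_g)\le\psi(1)-u_g+\frac\alpha2(1-4\eta)^{-\alpha-1}u_g^2$, and $\E u_g(t)=0$. With \eqref{eq:second} and \eqref{eq:first}, we obtain
\[
V^*\le dK\bar x-d\gamma\,c(\eta)\log(1/t_0).
\]
Comparison with \eqref{eq:prophet} finishes the proof.
\end{proof}

\section{Concluding Remarks}\label{sec:end}

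The rate $\log k/k$, found in \cite{KM} for one budget in an infinite i.i.d.\ market, holds for independent regular rewards of finite mean in markets of any size. In the worst case each resource adds one logarithmic term, until the number of resources reaches about $\sqrt k$.

Several questions remain. We do not know the leading constant when $m$ has order $\sqrt k$ or more, or when the order is unknown. For $\log m\gg k$, our theorems say only that the worst loss is bounded away from zero. Our guarantees concern welfare, and we make no claim about revenue or running time. Finally, our policy is not the certainty-equivalent heuristic, and we do not know whether that heuristic satisfies the same uniform bounds.

\appendix
\section{Proofs of results in Section \ref{sec:finite}}

\subsection{Two families of constraints}

\begin{lemma}\label{lem:H}
For each $s\ge1$ there is a symmetric $s\times s$ matrix $H_s$ with entries in $[-4,4]$ such that $H_s^2=sI$ and $H_s\one=\sqrt s\,\one$.
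\end{lemma}

\begin{proof}
The Hartley matrix has entries $\cos\frac{2\pi jg}{s+1}+\sin\frac{2\pi jg}{s+1}$ for $0\le j,g\le s$. It is symmetric, its square is $(s+1)I$, and its row $0$ consists of ones. Deleting row and column $0$ leaves a matrix $H'$ with $H'\one=-\one$ and $(H')^2=(s+1)I-\one\one^\top$. Take
\[
H_s=\sqrt{\frac s{s+1}}\Big(H'+\frac{1+\sqrt{s+1}}s\,\one\one^\top\Big).
\]
The identities follow by checking on $\one$ and on its orthogonal complement. The entries are at most $1+2\sqrt2$ in absolute value.
\end{proof}

In both designs below, $A$ has one column per type, every type has weight $K$, and the budget vector is $KA\one$. A count vector $N$ is thus feasible exactly when $Ay\le0$, where $y=N-K\one$. In particular $K\one$ is feasible.

\smallskip\emph{Design I.} Take $d=s$, $H=H_s$ and $A=(1-8\eta)\one\one^\top+2\eta H_s$. There are $s$ rows, with entries in $[1-16\eta,1]$. All row and column sums equal some $\lambda\in[(1-8\eta)s,s]$, so the budgets are at least $(1-8\eta)sK$. If $Ay\le0$, then $\lambda\one^\top y=-\|Ay\|_1$. Hence $\one^\top y\le0$ and
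\[
2\eta\|Hy\|_1\le\|Ay\|_1+s|\one^\top y|\le2s|\one^\top y|.
\]
This is \eqref{eq:cone}.

\smallskip\emph{Design II.} Take $d=sz$ types $(g,l)$, with $1\le g\le s$ and $1\le l\le z$. Let $H$ be block diagonal with $z$ copies of $H_s$. There are $s2^z$ rows $(j,\chi)$, with $1\le j\le s$ and $\chi\in\{-1,1\}^z$. The entries are
\[
A_{(j,\chi),(g,l)}=\tfrac12+\tfrac18\chi_l(H_s)_{jg}\in[0,1].
\]
No column is zero, and the budgets are at least $\frac38Ksz$. Suppose that $Ay\le0$. For each $j$, choose $\chi_l$ to be the sign of $(Hy)_{(j,l)}$, and then average these $s$ rows. The result is $\frac12\one^\top y+\frac1{8s}\|Hy\|_1\le0$, which implies \eqref{eq:cone}.

\begin{lemma}\label{lem:hard}
Fix $\gamma\in(0,1]$, a number $\eta\in(0,\frac1{16})$ with $c(\eta)\ge\frac14$, and an allowed cap $L\ge1+6\eta$. For all $m,k$, some Poisson market with equal weights, $m$ resources and budgets at least $k$ has $1-V^*/\mu^*\ge c\,\Delta(m,k)$. Here $c>0$ depends only on $\gamma,\eta,L$. As $k/m^2\to\infty$, there are such markets with
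\[
1-\frac{V^*}{\mu^*}\ge\Big(\frac{\gamma c(\eta)(1-8\eta)}{\bar x}-o(1)\Big)\frac mk\log\frac k{m^2}.
\]
\end{lemma}

\begin{proof}
For the second claim, apply Proposition \ref{prop:hard} to Design I with $s=m$ and $K=\lceil k/((1-8\eta)m)\rceil$.

For the first, choose $C_0\ge3$ so large that the bracket in Proposition \ref{prop:hard} is at least $\frac\gamma8\log(K/s)$ whenever $K\ge C_0s$. A design with fewer than $m$ rows can be used by repeating rows.

If $m\le\sqrt k$, use Design I with $s=m$ and $K=\lceil C_0k/m\rceil$. The budgets are at least $k$, and the loss is at least a constant times $\frac mk\log\frac{ek}{m^2}$.

If $\sqrt k<m<4\sqrt k$, apply the previous case to $\lfloor\sqrt k\rfloor$ resources, and note that $\Delta(m,k)\le2/\sqrt k$.

If $m\ge4\sqrt k$, use Design II with
\[
z=\min\{k,\lfloor\log_2(m/\sqrt k)\rfloor-1\},\qquad s=\lceil\sqrt{k/z}\rceil,\qquad K=\lceil C_0s\rceil.
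\]
Then $s\le2\sqrt{k/z}$, so $s2^z\le m$. The budgets are at least $\frac38C_0s^2z\ge k$. The loss is at least a constant times $1/s$, hence at least a constant times $\Delta(m,k)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main} and Corollary \ref{cor:unit}}

For the guarantee, take $\delta=\frac14$ in Proposition \ref{prop:policy}. If $k<2(D+1)$, then $S/k$ exceeds an absolute positive constant. So does $\Delta(m,k)$, and there is nothing to prove. Otherwise the proposition and \eqref{eq:absorb} bound the loss by $C\Delta(m,k)$.

If $k/m^2\to\infty$, then eventually $S=m$, and $D/k\to0$ for each fixed $\delta$. The proposition then gives
\begin{equation}\label{eq:sharp}
1-\frac V\mu\le\Big(\frac{\rho\gamma}2+C\sqrt\delta+o(1)\Big)\frac mk\log\frac k{m^2},
\end{equation}
uniformly over instances and over $\gamma$. Let $\delta\to0$.

For the converse, apply Lemma \ref{lem:hard} with $L=1+6\eta$. By Lemma \ref{lem:limit}, the cyclic instances have the same loss in the limit. Their rewards are i.i.d.\ capped Pareto, because the weights are equal. One fixed $\eta$ gives $c_\gamma$. Letting $\eta\to0$ gives the constant $\gamma/2$, since $\bar x\to1$ and $c(\eta)\to\frac12$.

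For the corollary, the guarantee is the case $m=\gamma=1$. The $k$-unit constraint satisfies \eqref{eq:cone} with $d=s=1$, $H=1$ and $K=k$. So the same argument gives the converse. \qed

\subsection{Proof of Proposition \ref{prop:order}}

We may assume that $\Delta(m,k)$ is below a small absolute constant, so that $S\le k$. Let $Aq\le k\one$, and let $\sP_0$ be the product of the Bernoulli$(q_i)$ laws. Take $\sP$ from Proposition \ref{prop:round} with $\delta=\frac14$, and let $\cE=\{\|A(\zeta-q)\|_\infty\le6400S\}$. Relative entropy is at most the $\chi^2$-divergence. Data processing and the chain rule therefore give
\[
\tfrac34\log\frac1{\sP_0(\cE)}-\log2\le\KL(\sP\|\sP_0)\le\E_\sP\sum_iv_iu_i^2.
\]
By \eqref{eq:round-b} and \eqref{eq:absorb}, there is a number $D'=Ck\Delta(m,k)$, independent of $q$, such that
\[
\E_{\sP_0}e^{-\|A(\zeta-q)\|_\infty}\ge e^{-D'}.
\]

Now choose $q,p$ as in Step 1 of Proposition \ref{prop:policy}, with $k'=k-1-D'-\log k\ge k/2$. Let $\sQ$ be proportional to $e^{-\|A(\zeta-q)\|_\infty}\sP_0$. Then
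\begin{equation}\label{eq:gibbs}
\KL(\sQ\|\sP_0)+\E_\sQ\|A(\zeta-q)\|_\infty\le D',\qquad
\sQ\big(\|A(\zeta-q)\|_\infty>D'+\log k\big)\le\frac1k.
\end{equation}
When request $i$ arrives, let $q_i'$ be the $\sQ$-probability of $\zeta_i=1$ given the bits set so far. Use the threshold and blocking rules of Proposition \ref{prop:policy}. Whatever the adversary does, the conditional $\sQ$-probability of any fixed bit vector is a martingale. Hence $\zeta$ has law $\sQ$. The chain rule then gives $\E\sum_i\KL(q_i'\|q_i)=\KL(\sQ\|\sP_0)$, where the summands are divergences between Bernoulli laws.

If $q_i\in\{0,1\}$, then $q_i'=q_i$. Otherwise put $t=\log(\omega(q_i')/\omega(q_i))$. Changing one bit changes $\|A(\zeta-q)\|_\infty$ by at most $1$, so $|t|\le1$. Between $q_i$ and $q_i'$, the Bernoulli variance stays within a factor $e$ of $v_i$. Thus $|q_i'-q_i|\le ev_i|t|$ and $\KL(q_i'\|q_i)\ge v_it^2/(2e)$. By \eqref{eq:odds},
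\[
f_i(q_i')\le\theta_i(e^{|t|}-1)|q_i'-q_i|\le C\theta_i\KL(q_i'\|q_i).
\]
By \eqref{eq:gibbs}, each request is blocked with probability at most $1/k$. Also $R_i(q_i')\le eR_i(q_i)$. Combining \eqref{eq:dual}, \eqref{eq:breg} and \eqref{eq:gibbs}, the policy falls short of $\Phi(k)$ by at most
\[
\frac{e\,\Phi(k)}k+C\|p\|_1(D'+1+\log k)\le C\Delta(m,k)\,\Phi(k).
\]
This proves the proposition. \qed

\section{Proofs of results in Section \ref{sec:large}}

By Lemma \ref{lem:limit}, $V_n/\mu_n\to V^*/\mu^*$, where the Poisson market has weights $\nu$ and $L=\infty$. This proves the first assertion of Theorem \ref{thm:evt}.

The same number is the limit of the ratios of the cyclic instances. Their rewards are uncapped Pareto, so Proposition \ref{prop:policy} applies with $\rho=1-\gamma$. Its bound does not depend on the number of rounds. Hence the bound $C\Delta(m,k)$ and inequality \eqref{eq:sharp} pass to the limit.

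Conversely, take the markets of Lemma \ref{lem:hard} with $L=\infty$, for which $1/\bar x=1-\gamma$. Without a cap, multiplying all weights by one constant only rescales the rewards. Each of these ratios is therefore the limiting ratio of a large-market instance in which $T$ is uniform and independent of $X\sim F$. One fixed $\eta$ gives $c'_\gamma$, and letting $\eta\to0$ gives the constant $\gamma(1-\gamma)/2$. This proves the theorem.

Corollary \ref{cor:eighth} follows because \eqref{eq:sharp} is uniform in $\gamma$, and $\gamma(1-\gamma)\le\frac14$ with equality at $\gamma=\frac12$. \qed

\section{Proof of Lemma \ref{lem:limit}}\label{app:limit}

The consumption vectors are nonzero, so there are finitely many feasible count vectors. Let $n_0$ be the largest possible number of acceptances. In the large market, divide all rewards by $F^\leftarrow(1-1/n)$. In each of the three models, replacing rewards of size at most $\varepsilon$ by zero changes both values by at most $n_0\varepsilon$. It suffices to prove convergence after this replacement, for each $\varepsilon\in(0,1)$. Write $\hat X$ for the modified reward.

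In the large market, regular variation gives
\[
nP(T=g,\hat X>x)\longrightarrow\nu_g\max\{x,\varepsilon\}^{-\alpha}\qquad(x\ge0).
\]
By Potter's bounds \cite[Proposition B.1.9]{dHF}, for large $n$ the left side is at most a constant times $\max\{x,\varepsilon\}^{-\alpha'}$, for some $\alpha'>1$. Hence, uniformly in $y\ge0$,
\[
n\,\E\big[(\hat X-y)^+;\,T=g\big]\longrightarrow\psi_g(y):=\nu_g\int_{y\wedge L}^L\max\{x,\varepsilon\}^{-\alpha}dx.
\]
For a type-$g$ request in the cyclic instance, $n\E(\hat X-y)^+=\psi_g(y)$ for all large $n$. Each $\psi_g$ is bounded and Lipschitz.

Let $v(t,N)$ be the online value of the modified Poisson market with remaining time $t$ and current counts $N$. Its Bellman equation is the finite system
\[
\partial_tv(t,N)=\sum_{g:\ N+e_g\text{ feasible}}\psi_g\big(v(t,N)-v(t,N+e_g)\big),\qquad v(0,N)=0.
\]
One step of the large-market Bellman recursion is an Euler step of length $1/n$ for this system, with error $o(1/n)$ uniformly. One round of the cyclic recursion is such a step with error $O(n^{-2})$. Gronwall's inequality gives convergence of both online values.

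For the prophet, in both discrete models the point process of types and nonzero modified rewards converges in distribution to that of the modified Poisson market. The prophet's reward is a continuous function of this finite configuration. It is at most $n_0$ times the largest reward, which is uniformly integrable by the tail bounds above, or bounded if $L<\infty$. So the expectations converge as well. \qed

\end{document}
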